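# Energy Trading between Microgrids without Statistics: The Exact Tradeoff between Storage Capacity and Savings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Storage and trading let microgrids (MGs) replace macrogrid purchases with renewable energy. The usual guarantees for online trading assume i.i.d. inputs. This paper determines the best possible guarantee on arbitrary inputs. We assume that renewable energy is stored before use, that batteries are not charged from the macrogrid, that loads cannot be delayed, and that prices lie in $[1,\theta]$. The online batteries are $K$ times as large as those of a clairvoyant planner who obeys the same trading rule. We find the largest fraction of the planner's savings that can be guaranteed for every number of MGs.

If each MG stores only its own harvest, this fraction is the solution of an explicit delay equation. At a flat price it is $1-1/U(K)$, where $U$ is the renewal function of the uniform distribution and $U(K)=2K+2/3+o(1)$. If harvest may be stored at other MGs, under limits that may vary in time, it is $K/(K+1+\ln\theta)$. In both cases a budget-balanced double auction gives this fraction to every MG and every coalition at once, and no randomized policy does better. If stored energy may also be resold between batteries, no positive fraction holds for every number of MGs. For $n$ equal batteries on one bus, with a flat price and time-varying limits, the optimal fraction is $\min\{1,K/n\}$.

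## I. Introduction

Renewable generation rarely coincides with demand. An MG can move energy in time by storing it and in space by trading it. Both decisions must be made without knowing the future, and a poor choice leaves one battery overflowing while another is empty.

Qiao et al. [1] let MGs derive bids from Lyapunov optimization and trade in a double auction. For i.i.d. inputs they argue that the gap to the offline optimum is inversely proportional to storage capacity. They also impose a trading rule: purchased energy must serve a load, and may be neither stored nor resold. This leaves several questions. What does a given amount of storage guarantee when the weather follows no statistical model? Are Lyapunov bids the best bids? Can individual and social guarantees hold together? How much depends on the trading rule?

We answer these questions exactly for a model with stored renewable energy and delay-intolerant loads. Our contributions are as follows.

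- Under the rule of [1], we find the optimal guarantee for every storage ratio $K$ and price range $\theta$. Its optimality holds even without rate or line limits. At a flat price, serving from the fullest available battery, as quadratic Lyapunov bids do, needs asymptotically twice as much storage in the worst case.
- When purchased energy may be stored but not resold, and limits may vary in time, the optimal guarantee is $K/(K+1+\ln\theta)$. At a flat price, quadratic Lyapunov bids are then exactly optimal.
- Under both rules, one balanced settlement gives every coalition the optimal fraction of its own clairvoyant savings.
- With resale, the optimal guarantee for $n$ equal batteries on one bus, at a flat price and with time-varying limits, is $\min\{1,K/n\}$. Thus a guarantee independent of market size requires a restriction on resale.

Section II reviews earlier work and Section III gives the model. Section IV presents and analyzes the auction. Section V proves optimality and treats resale. Section VI evaluates the formulas, and Section VII concludes.

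## II. Related Works

Lyapunov optimization [2] gives storage controllers whose gap is inversely proportional to capacity under stochastic inputs [3]. References [1] and [4] apply it to trading MGs. Worst-case cost ratios for one battery appear in [5], [6]. For several batteries, causal dispatch is known to fall short of offline dispatch [7], [8].

The closest results concern packet switches. The rule of [1], with $\theta=1$ and no limits, is the fluid form of the multi-queue buffer problem. For $K=1$ its optimal ratio is $1-1/e$. Azar and Litichevskey [9] attain this for large buffers by a reduction to fractional matching, and Bienkowski [10] proves the matching bound for randomized algorithms. Our lanes in Section IV are suggested by that reduction. For larger online buffers, Albers and Schmidt [11] obtain $K/(K+1)$ for serving the longest queue. We know of no earlier determination of the optimal ratio for $K>1$, or of the optimal ratio for any $K$ when both charging and serving involve a choice of battery.

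For inventory that is never replenished, Ma and Simchi-Levi [12] find the optimal ratio for a range of prices. It agrees with our first formula at $K=1$. Balancing algorithms in adversarial networks lose $O(1/K)$ of the throughput when paths have bounded length [13], without a sharp constant.

Our analysis of the auction is a primal–dual argument in the style of [14], and the settlement follows Owen [15]. The potential used for resale adapts the subset invariants of [16], [17]; the latter also exhibits linear growth in $n$.

## III. System Model and Double Auction Framework

### A. System Model

There are $n$ MGs and a macrogrid. Each slot has a charging stage followed by a serving stage. The data of a stage are revealed when it begins and are otherwise arbitrary.

*1) Energy Storage.* $\mathrm{MG}_i$ has a battery of capacity $KB_i$, where $K>0$, with level $z_i$. The offline benchmark has capacity $B_i$ and level $y_i$. All other limits are the same for both. Energy may be spilled at any time.

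All batteries start full. Another initial state costs at most $\theta K\sum_iB_i$, since a policy can imitate the full start and skip the deliveries that it cannot make.

*2) Load Service.* A serving stage has a finite list of transfers. Transfer $e$ draws $q_e\ge0$ from battery $i(e)$ for some load. Each unit drawn saves $v_e\in[1,\theta]$ in macrogrid purchases. The remaining load is bought from the macrogrid. Besides the battery levels, the transfers obey

$$\sum_e A_{ke}q_e\le b_k\quad\text{for all }k,\qquad A_{ke},b_k\ge0. \tag{1}$$

A row can express a load, a discharge limit or a line limit. Conversion and transmission losses enter through $A$ and $v$. Each row is owned by one MG.

*3) Energy Generation and Trading Rules.* We consider three rules.

- **Rule L (local charging).** The harvest $R_i(t)$, net of losses and of the charging limit, can enter only battery $i$. This is the trading rule of [1].
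- **Rule S (shared charging).** The charging stage has its own transfers. Transfer $e$ puts $q_e$ into battery $i(e)$. Rows of the form (1) express the harvests, charging limits and line limits. Energy delivered from a battery still goes to a load.
- **Rule R (resale).** In addition, batteries may trade with each other between the two stages. Section V-C gives the details.

### B. Problem Formulation

Let $\mathrm{ALG}$ be the total saving $\sum v_eq_e$ of an online policy. For a coalition $M$, let $\mathrm{OPT}_M$ be its largest saving in hindsight under the same rule. It may use only its own batteries, with capacities $B_i$, and transfers that involve only its own rows. Write $\mathrm{OPT}$ when $M$ contains every MG.

*1) Social Problem.* A policy is $\gamma$-competitive if

$$\mathbb E[\mathrm{ALG}]\ge\gamma\,\mathrm{OPT}-c \tag{2}$$

on every finite input, with $c$ independent of the input. The policy does not know the horizon.

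**P1:** Find the supremum of the ratios $\gamma$ that can be achieved for every $n$ and all capacities.

*2) Individual Problem.* The auctioneer credits $\mathrm{MG}_i$ with a total $u_i$ against the bill it would pay without storage. The budget is balanced if the credits in each slot sum to that slot's saving.

**P2:** Find balanced credits such that $\sum_{i\in M}u_i\ge\gamma\,\mathrm{OPT}_M$ for every $M$.

*3) Discussion of the System Model.*

- As in [1], renewable energy is stored before use. Unlike [1], we do not model delay-tolerant loads. Charging from the macrogrid is excluded.
- Each rule is compared with a planner who obeys that rule. A smaller ratio means that foresight is worth more. It does not mean that savings are smaller.
- We do not claim that the auction is truthful.

## IV. Algorithm

Part A constructs the price curves. Part B turns them into bids and clears the market. Part C proves the guarantee.

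### A. Price Curves

Fix $\gamma\in(0,1)$. For $x\ge0$, define an asking price $w$ and a reference price $f$ by

$$w(x)=\max\{f(x)+1-\gamma,\ f(x)/\gamma\} \tag{3}$$

together with

$$\text{Rule L: }\ f(x)=\int_{x-1}^{x}w,\qquad\qquad \text{Rule S: }\ f'=w-f,\quad f(0)=0. \tag{4}$$

Here $w(x)=0$ for $x<0$. The right side of (3) is Lipschitz in $f$, so each system has a unique solution, continuous in $\gamma$. Put $W(x)=\int_{-\infty}^xw$. Then $f(x)=W(x)-W(x-1)$ under rule L, and $\int_0^xf=W(x)-f(x)$ under rule S.

**Lemma 1.** Under either rule:

1. $f$ and $w$ are strictly increasing on $[0,\infty)$, and
$$w(x)-f(x)=(1-\gamma)\max\{1,w(x)\}. \tag{5}$$
2. There is a value $\gamma=\Gamma$ for which $w(K)=\theta$.
3. For this value, let $x\in[0,K]$ and $v\in[1,\theta]$. If $x=K$ or $\pi\le w(x)$, then
$$(v-\pi)^++f(x)\ge\Gamma v. \tag{6}$$

**Proof.** 1) If $f\le\gamma$, then $w=f+1-\gamma\le1$. Otherwise $w=f/\gamma>1$. This gives (5), so $f'>0$ under rule S.

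Under rule L, $f'(x)=w(x)-w(x-1)$, which is positive on $[0,1)$. Suppose that $x\ge1$ is the first point at which this expression is not positive. Then $w$ is strictly increasing on $[0,x]$, a contradiction.

2) Under rule S, put $x_0=\gamma/(1-\gamma)$. Then $f(x)=(1-\gamma)x$ for $x\le x_0$, and $f(x)=\gamma e^{x/x_0-1}$ afterwards. Thus $w(K)=\theta$ exactly when $K=x_0(1+\ln\theta)$.

Under rule L, Gronwall's inequality and monotonicity give

$$\frac{1-\gamma}{\gamma}\min\{K,1\}\le w(K)\le(1-\gamma)e^{K/\gamma}.$$

The intermediate value theorem gives $\Gamma$.

3) If $x=K$, then $f(x)=\Gamma\theta\ge\Gamma v$. If $v<w(x)$, then $f(x)=\Gamma w(x)>\Gamma v$. In the remaining case, $v\ge\max\{1,w(x)\}$ and $\pi\le w(x)$. Then (5) gives $v-\pi+f(x)\ge v-(1-\Gamma)v$. ∎

From now on $\gamma=\Gamma$. Under rule S,

$$\Gamma=\frac{K}{K+1+\ln\theta}. \tag{7}$$

Under rule L with $\theta=1$, we have $w=(1-\Gamma)U$ on $[0,K]$, where $U(x)=1+\int_{(x-1)^+}^xU$. This $U(x)$ is the expected number of independent uniform $[0,1]$ variables needed for their sum to exceed $x$. Hence

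$$\Gamma=1-\frac1{U(K)},\qquad U(K)=\sum_{j=0}^{\lfloor K\rfloor}\frac{(-1)^j(K-j)^je^{K-j}}{j!}. \tag{8}$$

The renewal theorem gives $U(K)=2K+2/3+o(1)$. Under rule L with $K\le1$ and any $\theta$, direct integration gives $K=\Gamma\ln\theta-\ln(1-\Gamma)$.

### B. Bids and Double Auction

$\mathrm{MG}_i$ divides its battery, for accounting only, into *lanes* $s\in[0,B_i)$. Lane $s$ has a *depletion* $x(s)\in[0,K]$, initially zero, and $z_i=\int(K-x(s))\,ds$.

**Selling.** A lane with depletion $x<K$ offers energy at the marginal price $w(x)$. The least depleted lanes sell first. A sale of $d$ units that changes $x$ to $x'$ therefore has the convex asking cost

$$\mathrm{Ask}_i(d)=\int\big[W(x'(s))-W(x(s))\big]\,ds,\qquad 0\le d\le z_i.$$

**Charging under rule L.** Harvest is assigned to the lanes cyclically. Energy with cumulative index $s$ goes to lane $s\bmod B_i$. Each pass changes that lane's depletion from $x$ to $(x-1)^+$, and what does not fit in the lane is spilled. The profile $x(\cdot)$ is a step function that gains at most one breakpoint per slot.

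**Charging under rule S.** All lanes of a battery keep a common depletion $x_i$. The battery bids the marginal price $f(x_i)$, so it values a charge of $c$ units at

$$\mathrm{Bid}_i(c)=B_i\int_{x_i-c/B_i}^{x_i}f,\qquad 0\le c\le B_ix_i.$$

For $\theta=1$, the bid is $x_i/(K+1)$ and the asking price is $(x_i+1)/(K+1)$. Both are linear in the battery level, as for a quadratic Lyapunov function.

**Clearing.** Let $d_i$ or $c_i$ be the sum of the transfers of battery $i$. Subject to (1), the auctioneer solves

$$\textbf{P3:}\ \max\ \sum_ev_eq_e-\sum_i\mathrm{Ask}_i(d_i)\quad\text{(serving)},$$

$$\textbf{P4:}\ \max\ \sum_i\mathrm{Bid}_i(c_i)\quad\text{(charging, rule S)}.$$

These are concave programs with Lipschitz objectives and linear constraints, so they have Lagrange multipliers. Let $\lambda_k\ge0$ be the multiplier of row $k$. Let $\pi_i$ be the multiplier of the equation defining $d_i$ or $c_i$.

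**Settlement.** The owner of row $k$ is credited the *rent* $\lambda_kb_k$. Battery $i$ is credited $\pi_id_i$ when it sells and is debited $\pi_ic_i$ when it buys.

**Lemma 2.** The budget is balanced in every stage. Put $\rho_e=\sum_k\lambda_kA_{ke}$, and measure depletions after the stage.

1. In a serving stage, $\pi_id_i\ge\mathrm{Ask}_i(d_i)$. Also, $\rho_e\ge\Gamma v_e-f(x(s))$ for every lane $s$ of battery $i(e)$.
2. In a charging stage under rule S, $\pi_ic_i\le\mathrm{Bid}_i(c_i)$ and $\rho_e\ge f(x_{i(e)})$.

**Proof.** 1) The optimality conditions give $\rho_e\ge v_e-\pi_{i(e)}$, with equality if $q_e>0$. Complementary slackness then gives $\sum_ev_eq_e=\sum_k\lambda_kb_k+\sum_i\pi_id_i$, which is budget balance.

The quantity $d_i$ maximizes $\pi_id-\mathrm{Ask}_i(d)$. Comparison with $d=0$ gives the first inequality. Comparison with a slightly larger $d$ shows that every lane has $x=K$ or $w(x)\ge\pi_i$. Since $\rho_e\ge0$, inequality (6) applies.

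2) Here $\rho_e\ge\pi_{i(e)}$, with equality if $q_e>0$. Hence $\sum_k\lambda_kb_k=\sum_i\pi_ic_i$. The quantity $c_i$ maximizes $\mathrm{Bid}_i(c)-\pi_ic$, which gives the first inequality. If battery $i$ is not full, optimality also gives $\pi_i\ge f(x_i)$. If it is full, then $f(x_i)=0\le\rho_e$. ∎

### C. Algorithm Analysis

**Theorem 1.** Under rule L or rule S, for every $n$, all capacities and every finite input, the auction is budget balanced and

$$\sum_{i\in M}u_i\ge\Gamma\,\mathrm{OPT}_M\qquad\text{for every coalition }M.$$

In particular, $\mathrm{ALG}\ge\Gamma\,\mathrm{OPT}$.

**Proof.** Budget balance is Lemma 2. Fix $M$ and an optimal offline schedule $q^*$ for it. This schedule uses only rows owned by $M$. So in each stage the rents of $M$ are at least $\sum_e\rho_eq_e^*$. We show that the batteries' net revenue covers the difference between the rents and $\Gamma\,\mathrm{OPT}_M$.

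**Case 1: rule L.** Index the energy of $\mathrm{MG}_i$ in order of harvest, giving its initial offline content the indices $(-B_i,0]$. We may assume that the offline schedule spills only overflow, and that it delivers and spills the oldest energy first. When the cumulative harvest is $H$, its content lies in $(H-B_i,H]$. Thus index $s$ is delivered at most once, and only while it is the newest index assigned to its lane.

Let $\bar x(s)$ be the online depletion of that lane just before index $s+B_i$ arrives, or at the horizon if it never arrives. The depletion cannot decrease while $s$ is the newest index. If $H_i$ is the total harvest, Lemma 2 therefore gives

$$\text{rents of }M\ \ge\ \Gamma\,\mathrm{OPT}_M-\sum_{i\in M}\int_{-B_i}^{H_i}f(\bar x(s))\,ds. \tag{9}$$

Consider one lane, with successive values $\bar x_0,\dots,\bar x_r$. Its depletion starts at $0$ and restarts at $(\bar x_{j-1}-1)^+$ after the $j$th refill. The total asking cost of its sales is

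$$W(\bar x_0)+\sum_{j=1}^r\big[W(\bar x_j)-W(\bar x_{j-1}-1)\big]\ \ge\ \sum_{j=0}^r\big[W(\bar x_j)-W(\bar x_j-1)\big]=\sum_{j=0}^rf(\bar x_j).$$

Integrate over the lanes. By Lemma 2, the revenue of battery $i$ is at least the integral subtracted for it in (9).

**Case 2: rule S.** Number all stages consecutively by $\tau$. Let $p_i(\tau)=f(x_i)$ after stage $\tau$, so that $p_i(0)=0$. Lemma 2 gives

$$\text{rents of }M\ \ge\ \Gamma\,\mathrm{OPT}_M+\sum_{i\in M}\sum_\tau p_i(\tau)\big(y_i(\tau)-y_i(\tau-1)\big).$$

Sum by parts and use $0\le y_i\le B_i$. The inner sum is at least $-B_iV_i$, where $V_i$ is the total upward variation of $p_i$. The price $p_i$ rises only in serving stages and falls only in charging stages.

Let $x_i^{\rm end}$ be the final depletion. By Lemma 2, the net revenue of battery $i$ is at least

$$B_i\Big[\sum_{\rm serving}\Delta W+\sum_{\rm charging}\Delta(W-f)\Big]=B_i\big[(W-f)(x_i^{\rm end})+V_i\big]\ge B_iV_i.$$

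Adding rents and revenues completes the proof. ∎

The proof for $M$ uses only the bids of its members. Their guarantee is unaffected if other MGs submit different convex asks or concave bids with bounded slopes.

## V. Limits of Online Trading

### A. Optimality of the Auction

**Theorem 2.** Fix $K>0$, $\theta\ge1$, rule L or S, and $\varepsilon>0$. For all sufficiently large $n$, with every $B_i=1$, no randomized online policy is $(\Gamma+\varepsilon)$-competitive. Under rule L this holds without rate or line limits. Under rule S it suffices to have charging limits that vary between $0$ and $1$.

Theorems 1 and 2 solve P1 and P2. They also show that the root $\Gamma$ in Lemma 1 is unique.

The proof gives each battery a price that is a martingale away from the boundaries. A policy can then gain almost nothing by choosing among the batteries of a large group, whereas the planner knows which ones will be needed.

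**Proof.** *Step 1: labels.* Fix an integer $m\ge1$ and put $h=1/m$. Let $X$ be the finite set of $x\in[0,K]$ for which $x$ or $K-x$ is a multiple of $h$. Each battery carries a label $s=(x,y)\in X\times\{0,1\}$. A label has a price $\pi$, a reference level $\zeta$ and a potential $\Phi$. When selected, it either *switches* or *steps*, as shown in Table I.

**TABLE I. Labels and their moves**

| Label | $\pi$ | $\zeta$ | $\Phi$ | Switches to | Steps to |
|---|---|---|---|---|---|
| $(x,1)$ | $w(x)$ | $K-x$ | $W(x)$ | $(x,0)$ | $(\min\{x+h,K\},1)$ |
| $(x,0)$, rule S | $f(x)$ | $K-x$ | $W(x)-f(x)$ | $(x,1)$ | $((x-h)^+,0)$ |
| $(x,0)$, rule L | $w(x-1)$ | $K-(x-1)^+$ | $W(x-1)-w(x-1)$ | $((x-1)^+,1)$ | none |

The following labels are *forced* and always switch: $(K,1)$; $(0,0)$ under rule S; and every $(x,0)$ under rule L. At a forced label, the price can fall only if $\zeta=0$ and can rise only if $\zeta=K$. Hence

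$$(z-\zeta)\,\Delta\pi\le0\qquad\text{for all }z\in[0,K]. \tag{10}$$

At every other label, Lemma 1 shows that the two successor prices lie strictly on opposite sides of $\pi(s)$. Choose the switching probability $\alpha(s)\in(0,1)$ so that the expected price change is zero.

*Step 2: the input.* All labels start at $(K,1)$. In each slot we select a group $E$ of batteries with a common label $s$. They switch or step independently. Let $N$ be the number that switch.

- If some batteries have $y=0$, they form $E$; by construction they share one label. This is a *harvest slot*. Under rule L, each harvests one unit. Under rule S, there are $N$ units of harvest, and the charging limit is $1$ in $E$ and $0$ elsewhere.
- Otherwise, $E$ consists of the batteries with the smallest $x$. This is a *load slot*. There is a load of $N$ units at price $v=\max\{1,w(x)\}\le\theta$, and every battery may serve it.

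A *round* ends when all labels are back at $(K,1)$. The input consists of $r$ rounds and has $T$ slots. Its distribution does not depend on the policy.

The planner can keep exactly $y$ units in each battery, by charging or discharging those that switch. It saves $G=\sum vN$, summed over load slots. Every round begins with $n$ switches, so $\mathrm{OPT}\ge G\ge nr$.

*Step 3: rounds are short.* List $X$ as $\xi_1<\dots<\xi_J=K$. For $j<J$, let $\tau_j$ be the largest expected number of load slots, over all configurations, until no label has $x\le\xi_j$. Put $\tau_0=0$.

During this time, batteries above $\xi_j$ are not selected. Whenever $(\xi_j,1)$ is selected, its group contains all the remaining batteries. Each moves above $\xi_j$ with probability $1-\alpha(\xi_j,1)>0$. So this label is selected $O(\log n)$ times in expectation, and

$$\tau_j\le\tau_{j-1}+O(\log n)(1+\tau_{j-1}).$$

Each load slot is followed by at most $K/h+2$ harvest slots. Therefore

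$$\mathbb E\,T=O\big(r\log^Jn\big), \tag{11}$$

with constants independent of $n$ and $r$.

*Step 4: bounding any policy.* Let $z_i(t)$, $\pi_i(t)$ and $\zeta_i(t)$ denote values after slot $t$. Define $\sigma_i(t)$ to be $v-\pi(s)$ if battery $i$ switches in a load slot, $\pi(s)$ if it switches in a harvest slot, and zero otherwise. The policy's saving in slot $t$ is at most

$$\sum_i\Big[\sigma_i(t)-\pi_i(t-1)\big(z_i(t)-z_i(t-1)\big)\Big].$$

In a load slot this holds because at most $N$ units are served, $v\ge\pi(s)$, and every battery has price at least $\pi(s)$. In a harvest slot it holds because at most $N$ units are stored, all in $E$. Summation by parts gives

$$\mathrm{ALG}\le nK\theta+\sum_{t,i}\big[\sigma_i(t)+\zeta_i(t-1)\Delta\pi_i(t)\big]+\sum_{t,i}\big(z_i(t)-\zeta_i(t-1)\big)\Delta\pi_i(t). \tag{12}$$

Consider the last sum. Slots with a forced label contribute at most zero by (10). In another slot, condition on all earlier labels, on $N$, and on the policy's random choices. This determines every $z_i(t)$. Each member of $E$ switches with conditional probability $N/|E|$. Its expected price change therefore has absolute value at most $\theta\,\big|N/|E|-\alpha(s)\big|$.

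Given the earlier labels, $N$ is binomial, so the slot contributes at most $K\theta\sqrt n/2$ in expectation. Whether slot $t$ occurs is determined by the earlier labels. Thus the last sum in (12) has expectation at most $K\theta\sqrt n\,\mathbb ET/2$.

*Step 5: the remaining sum.* Every label sequence ends where it began. Hence

$$\sum_t\zeta_i(t-1)\Delta\pi_i(t)=\sum_t\pi_i(t)\big(\zeta_i(t-1)-\zeta_i(t)\big).$$

We claim that each move $s\to s'$ satisfies

$$\sigma+\pi(s')\big(\zeta(s)-\zeta(s')\big)-\Gamma v\,1_{\{\text{load switch}\}}\ \le\ \Phi(s')-\Phi(s)+h|\pi(s')-\pi(s)|. \tag{13}$$

By (5), $v-w(x)-\Gamma v=-f(x)$ in a load slot. There are four cases.

- **Load switch.** The left side is $-f(x)$ under rule S and $-f(x)-w(x-1)$ under rule L. Each equals $\Phi(s')-\Phi(s)$.
- **Harvest switch.** The level $\zeta$ is unchanged. The left side is $\pi(s)=\Phi(s')-\Phi(s)$.
- **Step from $(x,1)$ to $(x',1)$.** The left side is $(x'-x)w(x')$. This is at most $W(x')-W(x)+h\big(w(x')-w(x)\big)$.
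- **Step from $(x,0)$ to $(x',0)$.** The left side is $-(x-x')f(x')$. This is at most $-\int_{x'}^xf+h\big(f(x)-f(x')\big)$.

This proves (13). From one load switch of a battery to its next, the price first falls and then rises. Its variation is therefore at most $2\theta$ per load switch. There are at most $G$ load switches, since $v\ge1$.

Summing (13), the potentials cancel, and (12) yields

$$\mathbb E[\mathrm{ALG}]\le(\Gamma+2h\theta)\,\mathbb EG+\tfrac12K\theta\sqrt n\,\mathbb ET+nK\theta.$$

Suppose that (2) holds with ratio $\gamma$. Take expectations over the input, use $\mathrm{OPT}\ge G\ge nr$ and (11), and let $r\to\infty$. We obtain

$$\gamma\le\Gamma+2h\theta+O\big(n^{-1/2}\log^Jn\big).$$

Choose $h$ small and then $n$ large. ∎

### B. Quadratic Lyapunov Bids under Local Charging

Let $\theta=1$ and $B_i=1$. Quadratic Lyapunov bids store all available harvest and serve from the fullest available battery. Rule L is a special case of rule S, so Theorem 1 gives these bids the ratio $K/(K+1)$. The following fluid example, in the spirit of [11], shows that they achieve no more when discharge limits vary in time.

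Take $m\ge2$ with $\delta=K/m\le1$. For $j=1,\dots,m-1$, let battery $P_j$ have online level $(j-1)\delta$ and offline level $0$. Let battery $Q_j$ have online level $(j+1)\delta$ and offline level $1$. Loads directed at single batteries lead to this configuration at a bounded cost. Now repeat the following cycle.

1. For each $j$, give $P_j$ a harvest $\delta$, followed by a load $\delta$ that only $P_j$ and $Q_j$ can serve. The policy uses $Q_j$, and the planner uses $P_j$.
2. Give $P_{m-1}$ a harvest of $1$. Then present a load of $1$ that only $Q_1$ can serve.

The configuration is restored up to renaming. The policy saves $K$ per cycle, and the planner saves $K+1-\delta$. Thus these bids lose the fraction $1/(K+1)$ in the worst case. By (8), the optimal loss is $1/(2K+2/3+o(1))$.

### C. Resale

For rule R, let $\theta=1$ and $B_i=1$, and place all MGs on one lossless bus. Each stage specifies charging limits $C_i$ and discharge limits $D_i$. The only other constraints are the battery levels, the total harvest and the total load. In the resale stage, the level changes lie in $[-D_i,C_i]$ and sum to zero.

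**Theorem 3.** In this model, for every $n$ and $K$, the supremum of the competitive ratios of online policies, deterministic or randomized, is $\min\{1,K/n\}$.

**Proof.** *Achievability.* In charging and serving stages, move as much energy as possible, and subject to this minimize $\sum_iz_i^2$. In resale stages, minimize $\sum_iz_i^2$.

Put $g=K/n$. Fix $0<\beta\le1$ with $\beta<g$, and fix $0<\eta<g-\beta$. Scale an optimal offline schedule by $\beta$. It saves $\beta\,\mathrm{OPT}$ and has levels $y_i\in[0,\beta]$. Write $y(S)=\sum_{i\in S}y_i$, and similarly for other vectors. Define

$$\Psi=\max_S\Big[y(S)-z(S)+\sum_{j=1}^{|S|}\big((j-1)g+\eta\big)\Big].$$

Let $S$ be a maximizer after a stage, and put $k=|S|$. Removing or adding one battery cannot increase the bracket. Hence

$$z_i\le(k-1)g+\eta+\beta<kg\quad(i\in S),\qquad z_j\ge kg+\eta\quad(j\notin S).$$

So the batteries in $S$ are not full, the others are not empty, and every level in $S$ is below every level outside it.

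Consider the quantity "load served plus increase in the energy held by $S$". For any schedule, it is at most

- $\min\{\text{harvest},C(S)\}$ in a charging stage;
- $\min\{C(S),D(S^c)\}$ in a resale stage;
- $\min\{\text{load},D(S^c)\}$ in a serving stage.

The policy attains this bound. Otherwise it could store more, serve more, or shift energy from a battery outside $S$ to a lower one inside $S$. Each possibility contradicts its definition.

It follows that $\Delta\Psi\le\Delta y(S)-\Delta z(S)$ is at most the online saving minus the scaled offline saving in that stage. Since $\Psi$ is bounded, the policy is $\beta$-competitive.

*Impossibility.* Arrange the batteries in positions $1,\dots,n$. A round has slots $0,1,\dots,n$, with all limits zero except as follows.

- In slot $0$, the battery in position $1$ may store one unit of harvest.
- In slot $k$, for $0<k<n$, the batteries in positions $k$ and $k+1$ may exchange one unit. They then swap positions with probability $1/2$.
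- In slot $n$, the battery in position $n$ may serve one unit of load.

The planner knows the swaps and carries one unit through every round.

Give each battery the price $k/n$, where $k$ is the index of the next slot in which it takes part. The saving in a slot is at most $-\sum_i\pi_i\Delta z_i$, using the prices before the slot. Summation by parts gives $\mathrm{ALG}\le nK+\sum_{t,i}z_i(t)\Delta\pi_i(t)$.

After an interior slot, each participating price moves by $\pm1/n$ with equal probability, independently of the policy's decision. After slot $n$, the participating price falls. After slot $0$, one price rises by $1/n$. The expected saving is therefore at most $K/n$ per round, up to the constant $nK$.

Finally, no ratio exceeds $1$, since the planner can save everything on an input that alternates a unit harvest and a unit load. ∎

## VI. Numerical Results

Table II evaluates (7), (8) and Theorem 3. The entries are values of the formulas, not simulation results.

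**TABLE II. Optimal fraction of clairvoyant savings at a flat price**

| $K$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Rule L | 0.632 | 0.786 | 0.850 | 0.885 | 0.906 |
| Rule S | 0.500 | 0.667 | 0.750 | 0.800 | 0.833 |
| Rule R, $n=20$ | 0.050 | 0.100 | 0.150 | 0.200 | 0.250 |

A guarantee of 90% needs $K\approx4.67$ under rule L with the bids of Section IV. It needs $K=9$ under rule L with quadratic Lyapunov bids, $K=9$ under rule S, and $K=0.9n$ under rule R. For $K=1$ and $\theta=e$, the optimal fractions are $0.433$ under rule L and $1/3$ under rule S.

## VII. Conclusion

For stored renewable energy and delay-intolerant loads, we have determined exactly how much of the clairvoyant savings a given storage capacity guarantees. Without resale, the guarantee does not deteriorate as MGs join, and a balanced double auction gives it to all coalitions at once. At a flat price, quadratic Lyapunov bids are optimal under shared charging. Under local charging, bids that record the history of harvests achieve the same worst-case guarantee with asymptotically half the storage. With resale and time-varying limits, the required storage grows linearly with the number of MGs. The exact tradeoffs with delay-tolerant loads, with charging from the macrogrid, and with truthful bidding remain open here.

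## References

[1] Z. Qiao, B. Yang, Q. Xu, F. Xiong, C. Chen, X. Guan and B. Chen, "Energy trading between microgrids: Individual cost minimization and social welfare maximization," arXiv:1702.02748, 2017.

[2] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[3] R. Urgaonkar, B. Urgaonkar, M. J. Neely and A. Sivasubramaniam, "Optimal power cost management using stored energy in data centers," *Proc. ACM SIGMETRICS*, 2011.

[4] S. Lakshminarayana, T. Q. S. Quek and H. V. Poor, "Cooperation and storage tradeoffs in power grids with renewable energy resources," *IEEE J. Sel. Areas Commun.*, vol. 32, 2014.

[5] C.-K. Chau, G. Zhang and M. Chen, "Cost minimizing online algorithms for energy storage management with worst-case guarantee," arXiv:1511.07559, 2015.

[6] L. Yang, M. H. Hajiesmaili, R. Sitaraman, E. Mallada, W. S. Wong and A. Wierman, "Online inventory management with application to energy procurement in data centers," arXiv:1901.04372, 2019.

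[7] S. Li, A. Shetty, K. Poolla and P. Varaiya, "Optimal resource procurement and the price of causality," arXiv:1906.02907, 2019.

[8] D. Angeli, Z. Dong and G. Strbac, "On optimal coordinated dispatch for heterogeneous storage fleets with partial availability," arXiv:2203.08659, 2022.

[9] Y. Azar and A. Litichevskey, "Maximizing throughput in multi-queue switches," *Algorithmica*, vol. 45, 2006.

[10] M. Bienkowski, "An optimal lower bound for buffer management in multi-queue switches," *Algorithmica*, vol. 68, 2014.

[11] S. Albers and M. Schmidt, "On the performance of greedy algorithms in packet buffering," *SIAM J. Comput.*, vol. 35, 2005.

[12] W. Ma and D. Simchi-Levi, "Algorithms for online matching, assortment, and pricing with tight weight-dependent competitive ratios," *Oper. Res.*, vol. 68, 2020.

[13] B. Awerbuch, A. Brinkmann and C. Scheideler, "Anycasting in adversarial systems: Routing and admission control," *Proc. ICALP*, 2003.

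[14] N. Buchbinder, K. Jain and J. Naor, "Online primal-dual algorithms for maximizing ad-auctions revenue," *Proc. ESA*, 2007.

[15] G. Owen, "On the core of linear production games," *Math. Program.*, vol. 9, 1975.

[16] E. Anshelevich, D. Kempe and J. Kleinberg, "Stability of load balancing algorithms in dynamic adversarial systems," *SIAM J. Comput.*, vol. 37, 2008.

[17] W. Kuszmaul and A. Westover, "The variable-processor cup game," arXiv:2012.00127, 2020.
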